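\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Om}{\Omega_N^o}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assume}{Assumption}

\title{How far the fixation probability can fall when fitness rises in a frequency-dependent Wright-Fisher model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Wright-Fisher population of size $N$ with two types, one of which is the fitter at every frequency. For two-player games, Chumley, Aydogmus, Matzavinos and Roitershtein proved that making this type still fitter raises its fixation probability. We study how far this principle extends to general frequency dependence. For large $N$ we construct a five-player game, with payoffs depending on $N$, in which raising one payoff of the dominant strategy lowers its fixation probability from almost one to almost zero. In $N$-player games with a dominant strategy, this probability can approximate any continuous $[0,1]$-valued function of the selection parameter on an interval bounded away from zero. We then give matching bounds for the effect. If the relative fitness of the deleterious type is at most $\gamma\le 1$, stronger selection against it multiplies its fixation probability by at most $e^{C\ell}$, where $\ell=\min\{\sqrt N,1/(1-\gamma)\}$. For large $\ell$, a factor $e^{c\ell}$ is attained. For $\gamma\le 1/6$ the principle holds without exception.
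\end{abstract}

\section{Introduction}
\label{intro}
In evolutionary game theory, the fitness of an individual depends on the composition of the population in which it lives. A standard stochastic model with non-overlapping generations is the frequency-dependent Wright-Fisher process of Imhof and Nowak \cite{IN}. Two types compete in a population of constant size, and eventually one of them takes over. The probability that a given type does so is its fixation probability.

The simplest regime is directional selection, where the same type is the fitter one in every state. Even here no closed formula for the fixation probability is available, and one relies on comparisons between models. Chumley, Aydogmus, Matzavinos and Roitershtein \cite{CAMR} developed this approach for two-player games with a dominant strategy. Following Moran \cite{Moran}, they enclosed the fixation probability between two exponential bounds. They also proved that it increases with the selection parameter and with each payoff of the dominant strategy.

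The last result is an instance of what we call the \emph{comparison principle}: if the fitter type is made still fitter, its chance of fixation does not decrease. In the Moran process this holds for any frequency dependence. The exponential bounds of \cite{CAMR} also hold for any frequency dependence under directional selection. The proof of the comparison principle, on the other hand, uses the fact that the game has two players.

The goal of this paper is to find out what remains of the principle when only directional selection is assumed. We show that it can fail completely in five-player games whose payoffs depend on the population size. For general fitness functions we determine the largest possible violation, measured by the fixation probability of the deleterious type, up to a constant in the exponent. We also prove that the principle holds exactly when the fitness ratio is everywhere at least six.

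Section~\ref{model} defines the model. Section~\ref{results} states the results and relates them to earlier work, and Section~\ref{conclusion} lists the conclusions. The proofs are in Section~\ref{proofs}. The Appendix recalls why the effect is absent from the Moran process.

\section{Mathematical model}
\label{model}
Each of $N\ge2$ individuals follows one of two strategies, $A$ or $B$. A symmetric $d$-player game, $2\le d\le N$, is given by a table of positive payoffs
\[
\begin{tabular}{c|cccc}
co-players using $A$ & $0$ & $1$ & $\cdots$ & $d-1$\\ \hline
$A$ & $a_0$ & $a_1$ & $\cdots$ & $a_{d-1}$\\
$B$ & $b_0$ & $b_1$ & $\cdots$ & $b_{d-1}$
\end{tabular}
\]
Strategy $A$ is \emph{strictly dominant} if $a_k>b_k$ for all $k$. Let $\Om=\{1,\dots,N-1\}$. When $i\in\Om$ individuals follow $A$ and co-players are sampled without replacement, the expected payoffs are (see, for instance, \cite{GT})
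\[
\pi_A(i)=\sum_{k=0}^{d-1}a_k\frac{\binom{i-1}{k}\binom{N-i}{d-1-k}}{\binom{N-1}{d-1}},
\qquad
\pi_B(i)=\sum_{k=0}^{d-1}b_k\frac{\binom{i}{k}\binom{N-1-i}{d-1-k}}{\binom{N-1}{d-1}}.
\]
For a selection parameter $w\in(0,1]$, the fitness of $A$ relative to $B$ is
\[
r_i=\frac{1-w+w\pi_A(i)}{1-w+w\pi_B(i)},\qquad i\in\Om.
\]
We call $r=(r_i)_{i\in\Om}$ the \emph{fitness profile}. The case $d=2$ is the model of \cite{CAMR,IN}. For $d=N$ we have $\pi_A(i)=a_{i-1}$ and $\pi_B(i)=b_i$, so every positive vector is the profile of some game.

Let $P_y$ and $E_y$ denote probability and expectation for a binomial variable $Y$ with parameters $N$ and $y$, and write $P_y(j)=P_y(Y=j)$. The number $X_t$ of $A$-players in generation $t$ is the Markov chain with
\[
P(X_{t+1}=j\mid X_t=i)=P_{\xi_i}(j),\qquad \xi_i=\frac{ir_i}{ir_i+N-i},
\]
where $\xi_0=0$ and $\xi_N=1$. We write $p_N(i)$ for the probability of absorption at $N$ when $X_0=i$. Then
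\[
u(i)=1-p_N(i)
\]
is the fixation probability of $B$. Objects associated with a second profile $\wt r$ carry a tilde, and inequalities between vectors are coordinatewise.

\begin{assume}
\label{A1}
There is $\gamma\in(0,1]$ such that $1/r_i\le\gamma$ for all $i\in\Om$.
\end{assume}

Equivalently,
\begin{equation}
\label{eta}
\xi_i\ge\eta(i/N)\ge i/N,\qquad\mbox{where}\qquad \eta(x)=\frac{x}{x+\gamma(1-x)}.
\end{equation}
The standing assumption of \cite{CAMR} is $0<\alpha\le 1/r_i\le\gamma<1$, with $\alpha$ and $\gamma$ independent of $N$. We do not need $\alpha$, and we allow $\gamma=1$.

\section{Results and discussion}
\label{results}
Section~\ref{prelim} gives the background and summarizes the quantitative results. Section~\ref{games} presents two examples with a dominant strategy. Section~\ref{bounds} contains the matching bounds, and Section~\ref{strong} treats strong selection.

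\subsection{Preliminary discussion}
\label{prelim}
It is shown in \cite[Section~3.3]{CAMR} that $\alpha\le1/r_i\le\gamma<1$ implies
\begin{equation}
\label{moran}
\frac{1-\rho^i}{1-\rho^N}\le p_N(i)\le\frac{1-\theta^i}{1-\theta^N},
\qquad \rho=e^{-2(1-\gamma)},\quad \theta=e^{-2(1-\alpha)/\alpha}.
\end{equation}
The proof uses no other property of the profile. In our notation, the comparison principle reads
\begin{equation}
\label{CP}
r\le\wt r\quad\Longrightarrow\quad p_N(i)\le\wt p_N(i)\quad\mbox{for all } i\in\Om.
\end{equation}
By the comparison theory of Daley \cite{Daley} and O'Brien \cite{OB}, it holds when one of the sequences $(\xi_i)$ and $(\wt\xi_i)$ is nondecreasing, that is, when one of the chains is stochastically monotone. In \cite[Section~5.3]{CAMR} this condition is verified for two-player games.

The closest work on chains that are not monotone is that of Chalub and Souza \cite{CS1,CS2}. They showed that $p_N(i)$ need not increase with the initial state $i$, and that essentially any dependence on $i$ is realized by some Wright-Fisher process. This does not decide \eqref{CP} under directional selection. Indeed, Theorem~\ref{t-strong} below covers profiles for which $p_N(i)$ is not monotone in $i$ and yet \eqref{CP} holds. Other counterintuitive effects are known for the fixation time \cite{AGT}, for the ranking of several strategies as $w$ varies \cite{WGHT}, and for populations of variable size \cite{CRMT}. We know of no earlier counterexample to \eqref{CP} under Assumption~\ref{A1}.

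To measure the failure of \eqref{CP}, define
\[
R(N,\gamma)=\sup\frac{1-\wt p_N(i)}{1-p_N(i)},\qquad
\ell=\ell(N,\gamma)=\min\Bigl\{\sqrt N,\frac1{1-\gamma}\Bigr\}.
\]
The supremum is over $i\in\Om$ and all profiles $r\le\wt r$ satisfying Assumption~\ref{A1}, and $\ell(N,1)=\sqrt N$. The comparison principle says that $R(N,\gamma)=1$. The bounds \eqref{moran} control the ratio only up to a factor exponential in $N$, with a rate that depends on $\alpha$.

\begin{theorem}[Summary of the bounds]
\label{t-summary}
There are universal constants $c,C,\ell_0>0$ such that, for all $N\ge2$ and $\gamma\in(0,1]$:
\begin{itemize}
\item[(i)] $R(N,\gamma)\le e^{C\ell}$;
\item[(ii)] $R(N,\gamma)\ge e^{c\ell}$ if $\ell\ge\ell_0$;
\item[(iii)] $R(N,\gamma)=1$ if $\gamma\le1/6$.
\end{itemize}
\end{theorem}

The three parts follow from Theorems~\ref{t-upper}, \ref{t-lower} and~\ref{t-strong}, respectively.

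\subsection{Multiplayer games with a dominant strategy}
\label{games}
Our first example concerns monotonicity in the payoffs.

\begin{theorem}
\label{t-five}
Let $\veps>0$ and $w=1$. For every sufficiently large $N$ there are two five-player games, depending on $N$, with the following properties.
\begin{enumerate}
\item In both games, $A$ is strictly dominant and $\pi_A(i)>\pi_B(i)$ for all $i\in\Om$.
\item The second game is obtained from the first by increasing the single payoff $a_2$.
\item In the first game $p_N(1)>1-\veps$, and in the second game $p_N(1)<\veps$.
\end{enumerate}
\end{theorem}

The idea is as follows. In these games a solitary mutant is very fit, while a large group of mutants is almost neutral. Fixation is therefore likely when the chain returns to state $1$ many times before it hits $0$. If the expected number of mutants in the next generation is $\nu$, the states $0,1,2$ have odds close to $1:\nu:\nu^2/2$. In the first game the chain comes down from states with large $\nu$, and so it strongly prefers $1$ to $0$. Raising $a_2$ makes these values of $\nu$ so large that nearly every descent to $\{0,1\}$ is made from state $2$. There $\nu$ is moderate, and the preference for $1$ over $0$ is much weaker.

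A similar mechanism shows that dominance places no restriction on the shape of $p_N(1)$ as a function of the selection parameter, away from $w=0$.

\begin{theorem}
\label{t-univ}
Let $w_0\in(0,1)$, let $\varphi:[w_0,1]\to[0,1]$ be continuous, and let $\veps>0$. For every sufficiently large $N$ there is an $N$-player game in which $A$ is strictly dominant, $\pi_A(i)>\pi_B(i)$ for all $i\in\Om$, and
\[
|p_N(1)-\varphi(w)|<\veps\qquad\mbox{for all } w\in[w_0,1].
\]
\end{theorem}

In such a game every $r_i$ is strictly increasing in $w$. Nevertheless, $p_N(1)$ can move between almost zero and almost one any prescribed number of times.

\subsection{Matching bounds for the failure of comparison}
\label{bounds}
The next result replaces \eqref{CP} when neither chain is stochastically monotone.

\begin{theorem}
\label{t-upper}
There is a universal constant $C$ such that, if $r\le\wt r$ satisfy Assumption~\ref{A1}, then
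\[
1-\wt p_N(i)\le e^{C\ell}\bigl(1-p_N(i)\bigr),\qquad i\in\Om.
\]
\end{theorem}

Thus, under the standing assumption of \cite{CAMR}, the comparison principle holds for the deleterious type up to a factor independent of $N$. Even for $\gamma=1$ it holds at the level of exponential decay rates in $N$.

The examples of Section~\ref{games} use very large fitness ratios. These are not needed to attain the order of the bound in Theorem~\ref{t-upper}.

\begin{theorem}
\label{t-lower}
There are universal constants $c,\ell_0>0$ such that, whenever $\ell(N,\gamma)\ge\ell_0$, there are profiles with $1/\gamma\le r_j\le\wt r_j\le2$ for all $j\in\Om$ and
\[
1-\wt p_N(i)\ge e^{c\ell}\bigl(1-p_N(i)\bigr),\qquad N/4<i<N.
\]
\end{theorem}

The case $i=N-1$ is that of a single deleterious mutant. For a fixed $\gamma<1$ close to one and all large $N$, these profiles satisfy the standing assumption of \cite{CAMR} with $\alpha=1/2$.

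The number $\ell$ has a simple meaning. Divide the state space into blocks, each about one standard deviation of a single step wide. The number of blocks is of order $\sqrt N$. In the $k$-th block from either end, the drift guaranteed by Assumption~\ref{A1} is of order $k(1-\gamma)$ standard deviations. Hence $\ell$ counts, up to a constant, the blocks in which sampling noise can exceed the drift. The two theorems say that each such block can contribute a constant factor, and no more.

\begin{remark}
The effect in Theorem~\ref{t-lower} can be produced by changing only $w$. After a small perturbation and a decrease of $c$, we may assume that $1<r_j<\wt r_j$ for all $j$. The payoffs $\pi_B(j)=(r_j-1)/(\wt r_j-r_j)$ and $\pi_A(j)=\wt r_j\pi_B(j)$ then give the profile $r$ at $w=1/2$ and the profile $\wt r$ at $w=1$. Here $\pi_A>\pi_B$, but we do not claim that $a_k>b_k$.
\end{remark}

\subsection{Exact comparison under strong selection}
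\label{strong}
When the drift is large in every block, no violation is possible.

\begin{theorem}
\label{t-strong}
Let $r\le\wt r$ satisfy Assumption~\ref{A1} with $\gamma=1/6$. Then $p_N(i)\le\wt p_N(i)$ for all $i\in\Om$, and the inequality is strict unless $r=\wt r$.
\end{theorem}

The proof shows that $p_N(i)$ is a strictly increasing function of $\xi_i$. The sequence $(\xi_i)$ itself may oscillate, and then so does $p_N(i)$.

\section{Conclusion}
\label{conclusion}
We examined the dependence of the fixation probability on fitness in Wright-Fisher processes with directional selection. The results can be read as follows.
\begin{enumerate}
\item The monotonicity proved in \cite{CAMR} is not a consequence of dominance. It can fail for the payoffs of a five-player game and for the selection parameter of an $N$-player game.
\item A deleterious mutant can gain from being made less fit. The logarithm of the largest possible gain has order $\min\{\sqrt N,1/(1-\gamma)\}$ once this quantity is large.
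\item If the advantageous type is everywhere at least six times as fit as its competitor, the comparison principle holds for any frequency dependence.
\end{enumerate}
In all our examples the payoffs are allowed to depend on $N$, and we make no claim about a fixed multiplayer game as $N\to\infty$. We have not decided whether a violation is possible with three or four players, and we have not optimized the constant $1/6$.

\section{Proofs}
\label{proofs}
Section~\ref{lemmas} contains two lemmas. Each of the remaining subsections proves one theorem.

We write $\KL(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. We use the Chernoff-Hoeffding bound \cite{Hoe}
\[
P_y(Y\le Nx)\le e^{-N\KL(x\|y)},\qquad x\le y,
\]
and its counterpart for the upper tail. For $j\in\Om$, put $\nu_j=N\xi_j/(1-\xi_j)=jr_jN/(N-j)$. Then
\begin{equation}
\label{odds}
\frac{P_{\xi_j}(k+1)}{P_{\xi_j}(k)}=\frac{N-k}{N}\cdot\frac{\nu_j}{k+1},
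\qquad
P_{\xi_j}(0)=\Bigl(1+\frac{\nu_j}N\Bigr)^{-N}\ge e^{-\nu_j}.
\end{equation}

\subsection{Two lemmas}
\label{lemmas}
The first lemma says that a sufficiently small advantage acts like no advantage.

\begin{lemma}
\label{l-neutral}
Fix $K>0$ and a finite set $S$ of nonnegative integers with $0\in S$. Suppose that $1\le r_j\le1+K/j^2$ for all $j\in\Om\setminus S$. Then, as $N\to\infty$, the chain started at $i$ reaches $N$ before $S$ with probability $i/N+O(N^{-1/2})$. The implied constant depends only on $K$ and $S$.
\end{lemma}

\begin{proof}
Call this probability $q$. The chain stopped on $S$ is a submartingale, so $i\le Nq+\max S$.

For the other direction, fix $j\in\Om\setminus S$ and put $y=\xi_j$, $m=Ny\ge1$ and $\sigma^2=m(1-y)$. The third central moment of $Y$ is at most $\sigma^2$, and $(\sqrt Y+\sqrt m)^2\le2(Y-m)+4m$. By the Cauchy-Schwarz inequality,
\[
\sigma^4\le E_y(\sqrt Y-\sqrt m)^2\cdot E_y\bigl[(Y-m)^2(\sqrt Y+\sqrt m)^2\bigr]
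\le 6m\sigma^2E_y(\sqrt Y-\sqrt m)^2.
\]
Therefore
\[
E_y\sqrt Y=\sqrt m-\frac{E_y(\sqrt Y-\sqrt m)^2}{2\sqrt m}\le\sqrt m-\frac{1-y}{12\sqrt m}.
\]
Also, $0\le m-j=j(r_j-1)(1-y)\le K(1-y)/j$. For $\psi(j)=j+\sqrt j$ we obtain
\[
E_y\psi(Y)-\psi(j)\le(1-y)\Bigl(\frac{2K}{j}-\frac1{12\sqrt{j+K}}\Bigr).
\]
The right-hand side is at most $2K$, and it is negative for $j$ larger than some $J=J(K)$. Each visit to a state $j\le J$ outside $S$ is followed by absorption at $0$ with probability bounded away from zero. Hence the expected number of such visits is bounded, and optional stopping gives $Nq\le\psi(i)+O(1)$.
\end{proof}

The second lemma concerns Bernstein polynomials with nonnegative coefficients. Its first two parts rest on the classical monotone likelihood ratio property of the binomial family \cite{Karlin}.

\begin{lemma}
\label{l-bern}
Let $m<N$, and let $v\ge0$ be a function on $\{0,\dots,N\}$ with $v(0)>0$ and $v(j)=0$ for $j>m$. Put $h(y)=E_yv(Y)$ and $H(y)=\max_{y\le z\le1}h(z)$.
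\begin{itemize}
\item[(i)] For $y\in(0,1)$ we have $h(y)\ge P_y(Y>m)H(y)$.
\item[(ii)] If $0\le y\le z<1$ and $m\le Nz$, then $P_y(Y\le m)H(z)\le e^{-N\KL(m/N\|z)}H(y)$.
\item[(iii)] If $z\in(0,1)$ and $h'(z)=0$, then $z\le1-1/N$, and $h(y)\ge e^{-N\KL(z\|y)}h(z)$ for all $y\in(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $h(1)=0$. For $0<y\le z<1$, the ratio $\Lambda(j)=P_z(j)/P_y(j)$ is nondecreasing in $j$. Hence $h(z)\le\Lambda(m)h(y)$ and $1\ge\Lambda(m)P_y(Y>m)$. This proves (i).

For (ii), put $x=m/N$ and $y'=\max\{x,y\}$. For $z'\in[z,1)$, the first of these two inequalities gives
\[
h(z')\le e^{N\KL(x\|y')-N\KL(x\|z')}h(y').
\]
This is an identity when $m=0$, which covers the case $y'=0$. Now use $\KL(x\|z')\ge\KL(x\|z)$, $P_y(Y\le m)\le e^{-N\KL(x\|y')}$ and $h(y')\le H(y)$.

For (iii), consider the probability distribution $Q_y(j)=P_y(j)v(j)/h(y)$. Differentiation gives
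\begin{equation}
\label{tilt}
y(1-y)\frac{h'(y)}{h(y)}=\sum_j jQ_y(j)-Ny.
\end{equation}
So $Q_z$ has mean $Nz$, and $Nz\le m\le N-1$. Since $\log(P_y(j)/P_z(j))$ is affine in $j$, Jensen's inequality yields
\[
\frac{h(y)}{h(z)}=\sum_jQ_z(j)\frac{P_y(j)}{P_z(j)}\ge e^{-N\KL(z\|y)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t-five}}
Let $\kappa$ be a large integer and let $D>1$. For $0\le k,m\le4$ put $e_m(k)=\binom km\binom{N-1}m/\binom4m$. If four co-players are drawn from $N-1$ individuals of whom $n$ follow $A$, the expectation of $e_m$ is $\binom nm$. Define
\begin{align*}
b_k&=\kappa^3/N+e_2(k)+e_4(k),\\
a_k&=b_k+\kappa+(\kappa+1)e_1(k)+e_3(k)+D\,\frac{\binom{N-1}4}{\binom N2}\,{\bf 1}_{\{k=2\}}.
\end{align*}
Then $a_k>b_k>0$, and $D$ enters only $a_2$. By Pascal's rule,
\[
\pi_B(i)=\frac{\kappa^3}N+\binom i2+\binom i4,\qquad
\pi_A(i)=\pi_B(i)+\kappa i+D\binom{i-1}2\frac{\binom{N-i}2}{\binom N2}.
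\]
We take $D=\kappa^6$ in the first game and $D=e^{10\kappa}$ in the second. Properties 1 and 2 are then clear.

All limits below are taken as $N\to\infty$ with $\kappa$ fixed. We have $r_1=1+N/\kappa^2$, so $\xi_1\to1/(\kappa^2+1)$ and $\nu_1\to\infty$. For fixed $j\ge2$,
\begin{equation}
\label{nulim}
\nu_j\to j+\frac{\kappa j^2+3D\binom j3}{\binom j2+\binom j4}.
\end{equation}
In particular, $\nu_2\to4\kappa+2$. For $j\ge3$ the limit is at least $3D/j$, because $\binom j2+\binom j4\le j\binom j3$. Since $\nu_j\ge j$ always, we have for large $N$
\begin{equation}
\label{high}
\nu_j\ge\sqrt D\qquad\mbox{for all } j\in\Om\setminus\{2\}.
\end{equation}

Start the chain at $1$, and let $\tau$ be the first time $t\ge1$ with $X_t\in\{0,1,N\}$. Put $q_k=P(X_\tau=k)$, and let $G(j)$ be the expected number of times $t\in[0,\tau)$ with $X_t=j$. Then
\[
p_N(1)=\frac{q_N}{q_N+q_0},\qquad
\sum_{j\in\Om}G(j)P_{\xi_j}(k)=
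\begin{cases}q_k,&k=0,1,\\ G(k),&2\le k<N.\end{cases}
\]
Lemma~\ref{l-neutral} applies with $S=\{0,1\}$ and some $K=K(\kappa,D)$. Conditioning on the first step, we get $q_N=\xi_1+o(1)\to1/(\kappa^2+1)$.

\medskip\noindent{\bf The first game.}
Let $D=\kappa^6$. By \eqref{nulim}, $\nu_D\le2D$ for large $N$, so $P_{\xi_D}(0)\ge e^{-2D}$. If $\nu_j\le D^2$, then \eqref{odds} gives $P_{\xi_j}(2)\le D^2P_{\xi_j}(1)$. If $\nu_j>D^2$ and $N\ge2D$, it gives
\[
\frac{P_{\xi_j}(D)}{P_{\xi_j}(2)}\ge(D/2)^{D-2}\ge e^{2D}.
\]
In both cases $P_{\xi_j}(2)\le D^2P_{\xi_j}(1)+P_{\xi_j}(D)P_{\xi_D}(0)$. Multiplying by $G(j)$ and summing,
\[
G(2)\le D^2q_1+G(D)P_{\xi_D}(0)\le D^2q_1+q_0\le D^2.
\]
By \eqref{odds} and \eqref{high}, $q_0\le q_1/\sqrt D+G(2)P_{\xi_2}(0)$. Hence
\[
\limsup q_0\le\kappa^{-3}+\kappa^{12}e^{-4\kappa}\le2\kappa^{-3},
\]
and $\liminf p_N(1)\ge1-3/\kappa$.

\medskip\noindent{\bf The second game.}
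Let $D=e^{10\kappa}$. By \eqref{odds} and \eqref{high}, $P_{\xi_j}(1)\le3e^{-5\kappa}P_{\xi_j}(2)$ for $j\ne2$. Therefore
\[
q_1\le3e^{-5\kappa}G(2)+\nu_2G(2)P_{\xi_2}(0),\qquad q_0\ge G(2)P_{\xi_2}(0).
\]
It follows that $\limsup q_1/q_0\le3e^{2-\kappa}+4\kappa+2\le4\kappa+3$. Since $q_0+q_1=1-q_N$,
\[
\limsup p_N(1)\le\limsup\frac{q_N}{1-q_N}\Bigl(1+\frac{q_1}{q_0}\Bigr)\le\frac{4\kappa+4}{\kappa^2}\le\frac5\kappa.
\]
Taking $\kappa$ large enough, and larger than $5/\veps$, completes the proof.\qed

\subsection{Proof of Theorem~\ref{t-univ}}
We may assume that $0<\varphi<1$. Regard $\varphi(w)/\bigl(w(1-\varphi(w))\bigr)$ as a function of $x=w^2/(1+w^2)$, extend it to a positive continuous function on $[0,1]$, and approximate it by a Bernstein polynomial in $x$. Such a polynomial of degree $m$ is $(1+w^2)^{-m}$ times a polynomial in $w^2$ with positive coefficients. It therefore suffices to treat the case
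\[
\varphi=\frac{\Phi_1}{\Phi_0+\Phi_1},\qquad
\Phi_0(w)=\sum_{j\le n,\ j\ \rm even}c_jw^j,\qquad
\Phi_1(w)=\sum_{j\le n,\ j\ \rm odd}c_jw^j,
\]
where $n$ is odd, $c_0=1$ and $c_1,\dots,c_n>0$.

We choose large numbers $M$, $D$ and $N$, in this order. Put $\theta_j=c_j\,j!\,M^{-j}$ and define payoffs by the table
\[
\begin{array}{l|c|c}
&\pi_B(j)&\pi_A(j)/\pi_B(j)\\ \hline
1\le j\le n,\ j\mbox{ odd}&\sqrt D&N\theta_j/\bigl(j(1-\theta_j)\bigr)\\
1\le j\le n,\ j\mbox{ even}&\sqrt D&j^{-1}\log(1/\theta_j)\\
j=n+2&1&M/(n+2)\\
\mbox{all other } j\in\{1,\dots,N\}&1&1+D/j^2
\end{array}
\]
The corresponding $N$-player game has $a_k=\pi_A(k+1)$, $b_0=1$, and $b_k=\pi_B(k)$ for $k\ge1$. All entries in the last column exceed one, and $\pi_A(n+1)>\sqrt D$. Hence $\pi_A>\pi_B$ and $A$ is strictly dominant.

Below, $o(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $D\to\infty$, with $M$ fixed, uniformly in the state and in $w\in[w_0,1]$. The constants in $O(\cdot)$ depend only on $w_0$ and the $c_j$. Put
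\[
S=\{0,\dots,n\}\cup\{n+2\},\qquad p=p_N(n+2),\qquad v_j=p_N(j)-p.
\]
For $j\in\Om\setminus S$ we have $\nu_j\ge j+wD/j\ge\sqrt{w_0D}$. By \eqref{odds}, $P_{\xi_j}(Y\le n)=O(1/D)P_{\xi_j}(n+2)$. Summing over the steps before the first visit to $S$, we see that a chain started outside $S$ first enters $S$ at a state other than $n+2$ with probability $O(1/D)$. Lemma~\ref{l-neutral} now gives
\begin{equation}
\label{vout}
v_i=(1-p)\,i/N+o(1),\qquad i\notin S.
\end{equation}

We insert \eqref{vout}, $v_0=-p$ and $v_{n+2}=0$ into the equations $v_j=E_{\xi_j}v_Y$. For odd $j\le n$ we have $\xi_j=\theta_j+o(1)$, and so
\begin{equation}
\label{vodd}
v_j=\theta_j(1-p)+o(1).
\end{equation}
For the other nonzero states of $S$ we have $N\xi_j=\mu_j+o(1)$, where $\mu_j=\log(1/\theta_j)$ for even $j$ and $\mu_{n+2}=(n+2)(1-w)+wM$. For these states, Poisson approximation gives
\begin{equation}
\label{vpois}
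v_j=e^{-\mu_j}\sum_{k=0}^n\frac{\mu_j^k}{k!}\,v_k+o(1).
\end{equation}
Since $|v_k|\le1$, equations \eqref{vodd} and \eqref{vpois} show that $v_j=O(1/M)+o(1)$ for $1\le j\le n$. Using this estimate in \eqref{vpois}, we obtain for even $j\le n$
\[
v_j=\theta_j\bigl(-p+O(M^{-1}\log^nM)\bigr)+o(1).
\]
Finally, take $j=n+2$ in \eqref{vpois} and multiply by $e^{\mu_{n+2}}$, which is bounded for fixed $M$. Since $\mu_{n+2}^k\theta_k/k!=c_kw^k+O(1/M)$, the result is
\[
(1-p)\Phi_1(w)-p\,\Phi_0(w)=O(M^{-1}\log^nM)+o(1).
\]
As $\Phi_0\ge1$ and $p_N(1)=p+v_1$, we conclude that $p_N(1)=\varphi(w)+O(M^{-1}\log^nM)+o(1)$.\qed

\subsection{Proof of Theorem~\ref{t-upper}}
We confine both chains to an increasing sequence of sets, and show that each enlargement costs a bounded factor. Here $c$ and $C$ denote positive universal constants that may change from line to line.

\medskip\noindent{\bf The blocks.}
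Let $n=\lceil2\sqrt N\rceil\le3\sqrt N$, and put
\[
z_k=\sin^2\frac{\pi k}{2n},\qquad \sigma_k=\sqrt{z_k(1-z_k)}=\frac12\sin\frac{\pi k}n.
\]
Then $1/(9N)\le z_1=1-z_{n-1}<1/N$. Since $\sin x/x$ decreases on $(0,\pi)$, for $1\le k\le n-2$ and $y\in[z_k,z_{k+1}]$ we have
\begin{equation}
\label{geom}
\sigma_k/2\le\sqrt{y(1-y)}\le2\sigma_k,\qquad z_{k+1}-z_k\le\pi\sigma_k/\sqrt N.
\end{equation}
The inequality $\KL(z\|y)\le(y-z)^2/(y(1-y))$ therefore gives
\begin{equation}
\label{klblock}
N\KL(z\|y)\le4\pi^2,\qquad y,z\in[z_k,z_{k+1}],\quad 1\le k\le n-2.
\end{equation}
There is also a universal $c_0>0$ such that
\begin{equation}
\label{c0}
P_{z_k}(Y\ge Nz_{k+1})\ge c_0,\qquad 1\le k\le n-1.
\end{equation}
Indeed, these probabilities are positive, so it suffices to consider a sequence of pairs $(N,k)$ with $N\to\infty$. After passing to a subsequence, one of three cases occurs. If $N\sigma_k^2\to\infty$, use \eqref{geom} and the central limit theorem. If $N(1-z_k)$ is bounded, then $P_{z_k}(N)$ is bounded away from zero. If $Nz_k$ has a finite limit, then this limit is at least $1/9$ and $Nz_{k+1}$ is bounded, so the Poisson limit theorem applies.

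Let $W_k=\{j:\xi_j<z_k\}$. By \eqref{eta}, $W_1=\{0\}$, while $W_n=\{0,\dots,N-1\}$. For $1\le k\le n-1$ put $m_k=\max W_{k+1}$ and
\[
\veps_k=\begin{cases}e^{-N\KL(m_k/N\|z_k)},&m_k\le Nz_k,\\ 1,&m_k>Nz_k.\end{cases}
\]
By \eqref{eta} again, $m_k<Nz_{k+1}$. Hence \eqref{c0} and the Chernoff-Hoeffding bound give
\begin{equation}
\label{stay}
P_y(Y\le m_k)\le\min\{\veps_k,1-c_0\},\qquad y\ge z_k.
\end{equation}

We claim that
\begin{equation}
\label{sum}
\sum_{k=1}^{n-1}\veps_k\le C\ell.
\end{equation}
The sum is at most $3\sqrt N$. Suppose now that $s=1-\gamma>0$. Since $\eta^{-1}(z)\le z-sz(1-z)$, we have $m_k/N\le z_{k+1}-s\sigma_{k+1}^2$. If $k\le n-2$ and $s\sigma_k\sqrt N\ge8\pi$, then \eqref{geom} shows that $m_k/N\le z_k-\delta$ with $\delta=s\sigma_k^2/8$. In this case
\[
\KL(m_k/N\|z_k)\ge\int_{z_k-\delta}^{z_k}\frac{t-z_k+\delta}{t(1-t)}\,dt\ge\frac{\delta^2}{4\sigma_k^2}=\frac{s^2\sigma_k^2}{256}.
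\]
Thus $\veps_k\le Ce^{-cs^2N\sigma_k^2}$ for all $k\le n-2$. Since $\sigma_k\ge\min\{k,n-k\}/n$, the sum is at most $C/s$. This proves \eqref{sum}.

\medskip\noindent{\bf The induction.}
Let $u_k(j)$ be the probability that the chain with profile $r$, started at $j$, reaches $0$ without ever being outside $W_k$. Define $\wt u_k(j)$ in the same way for the profile $\wt r$, with the \emph{same} set $W_k$. Let $h_k,H_k$ and $\wt h_k,\wt H_k$ be the functions that Lemma~\ref{l-bern} associates with $u_k$ and $\wt u_k$. For $j\in W_k$,
\[
u_k(j)=h_k(\xi_j)>0,\qquad \wt u_k(j)=\wt h_k(\wt\xi_j)\le\wt H_k(\xi_j).
\]
Put
\[
\Gamma_k=\max_{j\in W_k}\frac{\wt H_k(\xi_j)}{u_k(j)}.
\]
Then $\Gamma_1=1$ and $\wt u\le\Gamma_nu$. In view of \eqref{sum}, it suffices to prove that
\begin{equation}
\label{step}
\Gamma_{k+1}\le(1+C\veps_k)^2\,\Gamma_k.
\end{equation}
Let $V=W_{k+1}\setminus W_k$, which we may assume is nonempty.

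\medskip\noindent{\bf States in $W_k$.}
Put $M=\wt H_{k+1}(z_k)$. Then $\wt u_{k+1}\le M$ on $V$. Decomposing at the first visit to $V$ gives $\wt u_{k+1}\le\wt u_k+M{\bf 1}_{W_{k+1}}$, and hence
\[
\wt H_{k+1}(y)\le\wt H_k(y)+MP_y(Y\le m_k),\qquad y\in[0,1].
\]
Taking $y=z_k$ and using \eqref{stay}, we get $M\le\wt H_k(z_k)/c_0$. For $y\le z_k$ we have $P_y(Y\le m_k)\wt H_k(z_k)\le\veps_k\wt H_k(y)$. This is Lemma~\ref{l-bern}(ii) if $m_k\le Nz_k$, and it is trivial otherwise. Since $u_k\le u_{k+1}$, we conclude that
\begin{equation}
\label{old}
\wt H_{k+1}(\xi_j)\le\Gamma u_{k+1}(j)\quad\mbox{for } j\in W_k,\qquad\mbox{where }\ \Gamma=(1+\veps_k/c_0)\Gamma_k.
\end{equation}

\medskip\noindent{\bf States in $V$.}
Write $h=h_{k+1}$ and $H=H_{k+1}$, and let $\Delta=\max_{i\in V}\bigl(H(\xi_i)-h(\xi_i)\bigr)$. We first show that
\begin{equation}
\label{defect}
\Delta\le C\veps_k\min_{j\in V}u_{k+1}(j).
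\end{equation}
Suppose that $\Delta>0$ and that it is attained at $i$. Then $H(\xi_i)=h(z)$ for some $z\in(\xi_i,1)$ with $h'(z)=0$. By Lemma~\ref{l-bern}(i) and \eqref{stay}, $\Delta\le\veps_kh(z)$.

Now let $j\in V$. If $\xi_j\le z$, the same two facts give $h(\xi_j)\ge c_0h(z)$. If $\xi_j>z$, then both points lie in $[z_k,z_{k+1}]$. Moreover $k\le n-2$, because $z\le1-1/N<z_{n-1}$ by Lemma~\ref{l-bern}(iii). That lemma and \eqref{klblock} give $h(\xi_j)\ge e^{-4\pi^2}h(z)$. This proves \eqref{defect}.

Let $T=\max_{i\in V}\bigl(\wt H_{k+1}(\xi_i)-\Gamma u_{k+1}(i)\bigr)^+$. By \eqref{old}, $\wt u_{k+1}\le\Gamma u_{k+1}+T{\bf 1}_V$. So for $i\in V$ and $y\ge\xi_i$, using \eqref{stay},
\[
\wt h_{k+1}(y)\le\Gamma h(y)+(1-c_0)T\le\Gamma u_{k+1}(i)+\Gamma\Delta+(1-c_0)T.
\]
Maximizing over $y$ and $i$ gives $T\le\Gamma\Delta/c_0$. By \eqref{defect},
\[
\wt H_{k+1}(\xi_i)\le(1+C\veps_k)\Gamma u_{k+1}(i),\qquad i\in V.
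\]
Together with \eqref{old}, this proves \eqref{step}.\qed

\subsection{Proof of Theorem~\ref{t-lower}}
We first find a small violation of the comparison principle for a Gaussian walk in one short window. We then place a number of order $\ell$ of such windows in series.

We use Fisher's angular transformation $\zeta(y)=2\sqrt N\arcsin\sqrt y$, and write $\zeta_j=\zeta(j/N)\ge2\sqrt j$. Let $Z$ be a standard normal variable with density $\phi$. Under $P_y$, the difference $\zeta_Y-\zeta(y)$ converges in distribution to $Z$ along any sequence with $y\le1/2$ and $Ny\to\infty$. Moreover, for all $N$ and $y$,
\begin{equation}
\label{tail}
P_y\bigl(|\zeta_Y-\zeta(y)|\ge t\bigr)\le2e^{-t^2/4}.
\end{equation}
This follows from the Chernoff-Hoeffding bound, because Jensen's inequality gives
\[
\KL(x\|y)\ge-2\log\bigl(\sqrt{xy}+\sqrt{(1-x)(1-y)}\bigr)=-2\log\cos\vartheta\ge\vartheta^2
\]
with $\vartheta=\arcsin\sqrt x-\arcsin\sqrt y$.

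\medskip\noindent{\bf One window.}
For a small $\omega\in(0,1/4)$, let
\[
I_0=(-\omega,0],\qquad I_1=(0,\omega],\qquad I_2=(\omega,1].
\]
Selection will move the points of $I_m$ up to a target $t_m$ or $\wt t_m$, where
\[
(t_0,t_1,t_2)=(0,\omega,1),\qquad(\wt t_0,\wt t_1,\wt t_2)=(0,2\omega,1).
\]
Define $3\times3$ matrices by $Q_{ml}=P(t_m+Z\in I_l)$ and $\wt Q_{ml}=P(\wt t_m+Z\in I_l)$. Their entries are positive, and their row sums are at most $1/2$. With ${\bf e}=(1,0,0)^{\top}$, put $v=(I-Q)^{-1}{\bf e}$ and $\wt v=(I-\wt Q)^{-1}{\bf e}$. Then $0<v_m\le2$ and $v_2\ge Q_{20}\ge\omega\phi(2)$.

The function $g(t)=\sum_lv_lP(t+Z\in I_l)$ has derivative
\[
g'(t)=\sum_lv_l\int_{I_l}(x-t)\phi(x-t)\,dx.
\]
For $t\in[\omega,2\omega]$, the range $x<t$ contributes at least $-18\omega^2$. The range $x\in(3/4,1]$ contributes at least $\omega\phi(2)\phi(1)/16$. Fix $\omega$ so small that $g'>0$ on $[\omega,2\omega]$. The only nonzero entry of $(\wt Q-Q)v$ is then $g(2\omega)-g(\omega)>0$, and so
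\[
\wt v-v=(I-\wt Q)^{-1}(\wt Q-Q)v>0.
\]
Fix numbers $v_2<\kappa<\wt\kappa<\wt v_2$. For small $\delta>0$, the vectors $U=(I-Q)^{-1}({\bf e}+\delta{\bf 1})$ and $\wt U=(I-\wt Q)^{-1}({\bf e}-\delta{\bf 1})$ are positive, with $U_2<\kappa$ and $\wt U_2>\wt\kappa$. They therefore satisfy, in every coordinate,
\begin{equation}
\label{strict}
QU+\kappa^{-1}U_2\,{\bf e}<U,\qquad \wt Q\wt U+\wt\kappa^{-1}\wt U_2\,{\bf e}>\wt U.
\end{equation}

\medskip\noindent{\bf A periodic array of windows.}
For large $L$, put $\beta=P(L+Z\in I_2)$, $\lambda=\kappa\beta$ and $\wt\lambda=\wt\kappa\beta$. For $q\in\mathbb Z$, let
\[
S_q(m)=\lambda^{-q}\sum_lU_l\,P(qL+t_m+Z\in I_l),
\]
and define $\wt S_q(m)$ in the same way from $\wt\lambda$, $\wt U$ and $\wt t_m$. Clearly $S_0(m)=(QU)_m$.

Let $L\to\infty$. Then $S_1(m)\to\kappa^{-1}U_2{\bf e}_m$, because the right endpoint of $I_l-t_m$ is less than $1$ unless $m=0$ and $l=2$. The terms with $q<0$ add up to $O(\lambda)\to0$. For $q\ge2$ and large $L$ we have $S_q(m)=O(e^{0.6qL^2-0.4q^2L^2})$, so the sum of these terms also tends to zero. The same holds for $\wt S_q$. By \eqref{strict}, we can fix $L\ge3$ such that $\wt\lambda<1$ and
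\begin{equation}
\label{periodic}
\sum_{q\in\mathbb Z}S_q(m)<U_m,\qquad\wt S_0(m)+\wt S_1(m)>\wt U_m,\qquad m=0,1,2.
\end{equation}

Define $F(x)=\lambda^kU_m$ for $x\in kL+I_m$, $k\in\mathbb Z$, and $F(x)=\delta'\lambda^{x/L}$ for all other real $x$. By \eqref{periodic}, we can fix $\delta'>0$ so small that
\begin{equation}
\label{super}
EF(t_m+Z)<U_m,\qquad m=0,1,2.
\end{equation}
The function $F$ is almost everywhere continuous, satisfies $F(x+L)=\lambda F(x)$, and lies between two positive multiples of $\lambda^{x/L}$.

\medskip\noindent{\bf The profiles.}
Let $k_0$ be a large integer and $\veps>0$ a small number, both universal and specified below. Put $k_1=\lfloor\veps\ell\rfloor$. We take $\ell_0$ so large that $k_1>k_0$ and $\gamma\ge1/2$.

Say that $j$ is a \emph{window state} of type $(k,m)$ if $\zeta_j\in kL+I_m$ and $k_0\le k\le k_1$. For such $j$, define
\[
\xi_j=\max\bigl\{\eta(j/N),\,\zeta^{-1}(kL+t_m)\bigr\},\qquad
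\wt\xi_j=\max\bigl\{\eta(j/N),\,\zeta^{-1}(kL+\wt t_m)\bigr\}.
\]
For all other $j\in\Om$, put $r_j=\wt r_j=2$. Then $1/\gamma\le r_j\le\wt r_j$ for all $j$.

A window state has $\zeta_j\le2\veps L\ell$, so $j\le N/4$ provided that $2\veps L\le1$. For large $k_0$ every window contains a state, since $\zeta_{j+1}-\zeta_j=O(j^{-1/2})$ in this range.

For $x\le1/4$ we have $\eta(x)-x\le2(1-\gamma)x(1-x)$. As $\zeta'(y)=\sqrt{N/(y(1-y))}$ decreases on $(0,1/2]$, it follows that $\zeta(\eta(x))-\zeta(x)\le(1-\gamma)\zeta(x)$. Hence, at a window state,
\begin{equation}
\label{target}
0\le\zeta(\xi_j)-kL-t_m\le2\veps L,\qquad 0\le\zeta(\wt\xi_j)-kL-\wt t_m\le2\veps L.
\end{equation}
On the other hand, $2x/(1+x)\ge4x/3$ for $x\le1/2$, and convexity of the arcsine gives
\begin{equation}
\label{push}
\zeta\Bigl(\frac{2x}{1+x}\Bigr)\ge\frac87\,\zeta(x),\qquad x\le1/2.
\end{equation}
At a window state the fitness ratio $2$ would thus raise $\zeta$ by at least $(k_0L-1)/7$, whereas $\zeta(\wt\xi_j)-\zeta_j\le2$. So $\wt r_j\le2$ for large $k_0$.

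\medskip\noindent{\bf An upper bound for $u$.}
We claim that, for large $k_0$ and small $\veps$,
\[
E_{\xi_j}F(\zeta_Y)\le F(\zeta_j)\qquad\mbox{whenever }\ \zeta_j\ge k_0L-1\ \mbox{ and }\ j\le N/2.
\]
At a window state of type $(k,m)$, the quantity $\lambda^{-k}E_{\xi_j}F(\zeta_Y)$ tends to $EF(t_m+Z)$ as $k_0\to\infty$ and $\veps\to0$, uniformly in $N$, $\gamma$ and $j$. This follows from \eqref{target} and the normal approximation, with uniform integrability supplied by \eqref{tail}. So \eqref{super} proves the claim at these states. At the other states, \eqref{tail} and \eqref{push} bound $E_{\xi_j}F(\zeta_Y)/F(\zeta_j)$ by a fixed multiple of $\lambda^{\zeta_j/(7L)}$. This is less than one for large $k_0$.

From now on, $c$ and $C$ denote positive constants that may depend on $k_0$ and $\veps$. Stop the chain when $\zeta_{X_t}<k_0L-1$ or $X_t>N/2$. Optional stopping gives
\[
u(j)\le CF(\zeta_j)+\max_{i>N/2}u(i).
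\]
Moran's inequality states that $E_{\xi_j}e^{-Y}\le e^{-j}$ when $r_j\ge2$; see \cite{Moran} or \cite[Section~5.1]{CAMR}. Thus $e^{-X_t}$ is a supermartingale while $X_t>N/4$, and the maximum above is at most $e^{-N/4}$. Therefore
\begin{equation}
\label{uup}
u(j)\le C\lambda^{\zeta_j/L}+e^{-N/4},\qquad 0\le j\le N.
\end{equation}

\medskip\noindent{\bf A lower bound for $\wt u$.}
Let $\wt F(j)=\wt\lambda^k\wt U_m$ at window states of type $(k,m)$, and $\wt F(j)=0$ elsewhere. By \eqref{periodic}, \eqref{target} and the normal approximation, for large $k_0$ and small $\veps$ we have $E_{\wt\xi_j}\wt F(Y)\ge\wt F(j)$ at all window states with $k>k_0$. The same inequality is trivial outside the windows.

By optional stopping, the second chain started at $j$ reaches the window $k_0$ with probability at least $c\wt F(j)$. By \eqref{odds}, it jumps from there to $0$ with probability at least $c$. Let $J$ be the largest window state, which lies in the window $k_1$. Then
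\begin{equation}
\label{ulow}
\wt u(J)\ge c\wt\lambda^{k_1}.
\end{equation}

\medskip\noindent{\bf Starting above the windows.}
Let $N/4<i<N$, so that $i>J$. The two chains started at $i$ have the same law until they enter $\{0,\dots,J\}$. Let $\varrho(j)$ be the probability that they enter this set at $j$. The entrance is made from a state $i'$ with $\xi_{i'}\ge y:=J/N$. By the monotone likelihood ratio property,
\[
\varrho(j)\le\varrho(J)\frac{P_y(j)}{P_y(J)},\qquad j\le J.
\]
Stirling's formula gives $P_y(J)\ge c/\sqrt J\ge c/k_1$. Also, $e^{-N/4}\le\lambda^{k_1}$ for small $\veps$. Using \eqref{tail} and \eqref{uup}, we obtain
\[
u(i)=\sum_{j\le J}\varrho(j)u(j)\le Ck_1\varrho(J)E_yu(Y)\le Ck_1\varrho(J)\lambda^{k_1}.
\]
By \eqref{ulow}, $\wt u(i)\ge c\varrho(J)\wt\lambda^{k_1}$. Hence
\[
\frac{\wt u(i)}{u(i)}\ge\frac{c}{k_1}\Bigl(\frac{\wt\kappa}{\kappa}\Bigr)^{k_1}.
\]
Since $\wt\kappa>\kappa$ and $k_1=\lfloor\veps\ell\rfloor$, the theorem follows for large $\ell_0$.\qed

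\subsection{Proof of Theorem~\ref{t-strong}}
Here $\eta(x)=6x/(1+5x)$. We let $(\xi_j)_{j\in\Om}$ range over the closed box $\mathcal B=\prod_j[\eta(j/N),1]$. On this box the chain is absorbed at each step with probability at least $2^{1-N}$, so $u$ depends continuously on $\xi$. Put $h(y)=E_yu(Y)$, so that $u(j)=h(\xi_j)$.

We will show that
\[
v(y)=\frac{h(y)}{E_y2^{-Y}}=\frac{h(y)}{(1-y/2)^N}
\]
is nonincreasing on $[0,1]$. Let $m(y)$ be the mean of the distribution $Q_y(j)=P_y(j)u(j)/h(y)$, and put $\hat y=y/(2-y)$. By \eqref{tilt}, $v$ is nonincreasing if and only if
\begin{equation}
\label{cone}
m(y)\le N\hat y,\qquad 0<y<1.
\end{equation}

We first show that \eqref{cone} implies a strictly stronger inequality. The function
\[
\psi(t)=\log\Bigl(1-\frac{\eta(t)}2\Bigr)+t\log2=\log\frac{1+2t}{1+5t}+t\log2
\]
is convex on $[0,1]$ and vanishes at both endpoints. Hence $N\psi(j/N)\le2\psi(1/2)=\log\frac{32}{49}$ for $j\in\Om$.

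Assume \eqref{cone}, fix $y\in(0,1)$, and let $x=\eta^{-1}(y)=y/(6-5y)$. If $Nx\le j<N$, then $\xi_j\ge\eta(j/N)\ge y$, and so
\[
u(j)=v(\xi_j)(1-\xi_j/2)^N\le\tfrac{32}{49}\,v(y)\,2^{-j}.
\]
This bound also holds for $j=N$, since $u(N)=0$. Because $P_y(j)2^{-j}=(1-y/2)^NP_{\hat y}(j)$, we get $Q_y(j)\le\frac{32}{49}P_{\hat y}(j)$ for all $j\ge Nx$. Using $(j-Nx)^+\le(1-x)j$,
\[
m(y)\le Nx+\sum_j(j-Nx)^+Q_y(j)\le Nx+\tfrac{32}{49}(1-x)N\hat y.
\]
A direct computation gives $\hat y-x=\frac23(1-x)\hat y$. Therefore \eqref{cone} implies
\begin{equation}
\label{improve}
\frac{m(y)}{N\hat y}\le1-\frac2{147}(1-x),\qquad 0<y<1.
\end{equation}

Let $y_1<1$ be defined by $N\hat y_1=N-1$. Since $m(y)\le N-1$, inequality \eqref{cone} is automatic for $y\ge y_1$. The ratio $m(y)/(N\hat y)$ extends to a continuous function of $(\xi,y)\in\mathcal B\times[0,y_1]$, because $h(y)\ge(1-y_1)^N$ there. Its maximum $\Psi(\xi)$ over $y\in[0,y_1]$ is thus continuous in $\xi$.

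By \eqref{improve}, $\Psi\le1$ implies $\Psi<1$. So the set $\{\Psi\le1\}$ is both open and closed in $\mathcal B$. It contains $\xi=(1,\dots,1)$, where $m\equiv0$. Since $\mathcal B$ is connected, \eqref{cone} holds on all of $\mathcal B$.

It follows that $h$ is strictly decreasing. If $r\le\wt r$, then
\[
E_{\wt\xi_j}u(Y)=h(\wt\xi_j)\le h(\xi_j)=u(j).
\]
Thus $u(\wt X_t)$ is a bounded supermartingale, and $\wt u\le u$. If $r_j<\wt r_j$ for some $j$, the displayed inequality is strict at $j$. This state can be reached in one step from every $i\in\Om$, so $\wt u(i)<u(i)$.\qed

\section{Appendix: Moran process}
The Moran process with profile $r$ is a birth and death chain in which the probabilities of the steps $i\to i+1$ and $i\to i-1$ have ratio $r_i$. The classical formula for its fixation probability $\widehat p_N(i)$, recalled in the appendix of \cite{CAMR}, can be written as
\[
\frac{\widehat p_N(i)}{1-\widehat p_N(i)}
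=\frac{\sum_{j=0}^{i-1}\prod_{k=j+1}^{i-1}r_k}{\sum_{j=i}^{N-1}\prod_{k=i}^{j}r_k^{-1}},\qquad i\in\Om.
\]
The right-hand side is strictly increasing in every $r_k$, so the comparison principle holds for all profiles. In particular, the change of payoff in Theorem~\ref{t-five} raises the fixation probability of $A$ in the Moran process, although it lowers it from almost one to almost zero in the Wright-Fisher process.

\end{document}
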